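\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\bx}{\bar x}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\cco}{\overline{\rm co}\,}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Smooth Variational Principle for Nonsmooth Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Borwein--Preiss variational principle perturbs a lower semicontinuous function by a multiple of a series $\sum\de_i\|x-x_i\|^p$.
We ask whether, for a nonsmooth norm, the centres and weights can be chosen so that the series is Fr\'echet differentiable at the point of minimum.
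For $p=1$, we characterize the norms for which this is possible and find the total weight required.
All equivalent norms on a space qualify if and only if the space is reflexive.
In finite dimensions, total weight one suffices for every norm and every $p\ge1$.
In an infinite dimensional Hilbert space, the exponent $p=2$ is critical.
For $p<2$, total weight one suffices for every equivalent norm.
For $p=2$, a finite weight suffices, but it cannot be bounded independently of the norm.
For $p>2$, no weight suffices for a dense set of norms.
The same holds in $L_s[0,1]$, $1<s<\infty$, with critical exponent $\min\{s,2\}$.
\end{abstract}

\begin{keyword}
Borwein--Preiss variational principle \sep nonsmooth norm \sep Asplund space \sep reflexivity \sep renorming
\end{keyword}
\maketitle

\section{Introduction}

The perturbation in the \emph{Ekeland variational principle} \cite{Eke74} has a corner exactly at the minimizer it produces.
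Borwein and Preiss \cite{BorPre87} removed the corner by using a series of powers of the norm.
We recall their theorem in the form given in \cite[Theorem~2.5.3]{BorZhu05} and \cite[Theorem~1]{KPS16}.

\begin{thm}[Borwein--Preiss variational principle]\label{BP}
Consider a lower semicontinuous function $f:X\to\R\cup\{+\infty\}$ on a Banach space, numbers $\epsilon,\la>0$ and $p\ge1$, and a point $x_0$ with
\begin{equation}\label{start}
f(x_0)<\inf_Xf+\epsilon.
\end{equation}
One can find points $x_1,x_2,\ldots$ converging to some $\bx$, and positive numbers $\de_0,\de_1,\ldots$ with sum $1$, such that, for $g:=\sum_{i=0}^\infty\de_i\|\cdot-x_i\|^p$,
\begin{enumerate}
\item $\|\bx-x_i\|\le\la$ $(i=0,1,\ldots)$;
\item $f(\bx)+\epsilon\la^{-p}g(\bx)\le f(x_0)$;
\item $\bx$ is the unique minimizer of $f+\epsilon\la^{-p}g$ on $X$.
\end{enumerate}
\end{thm}

Li and Shi \cite{LiShi00} and Kruger, Plubtieng and Seangwattana \cite{KPS16} carried the theorem over to metric spaces and showed that there is much freedom in the choice of the \emph{weights} $\de_i$ and \emph{centres} $x_i$.
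These results hold for any norm.
Differentiability of $g$, however, is obtained by assuming that the norm is smooth and $p>1$; see the comments after \cite[Corollary~9]{KPS16}.

To write down an optimality condition, one needs the derivative of $g$ at the single point $\bx$.
On an Asplund space, every norm is differentiable on a dense set.
So it is natural to ask: \emph{can the freedom in the centres and weights be used to make $g$ differentiable at $\bx$ when the norm is not smooth?}
Moving the centres into general position is not enough, because the minimizer moves with them.
For instance, add the squared maximum norm on $\R^2$, with any centre, to a linear function with two nonzero coefficients.
The minimum of the sum is always at a point where the second term is not differentiable.

We have not found this question in the literature.
The closest results we know are the following.
Fabian \cite{Fab89} proved that lower semicontinuous functions on Asplund spaces have Fr\'echet subgradients at a dense set of points of their domains.
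This gives supporting functions which are differentiable at the point of contact, but not of the form $g$.
Fabian and Mordukhovich \cite{FabMor98} showed that principles with everywhere smooth perturbations require a smooth norm or bump function; cf.\ \cite[Section~2.3]{Mor06}.
Fabian and Revalski \cite{FabRev09} obtained minima with a single parabola in reflexive spaces with Kadec--Klee norms.
As the example above shows, the parabola need not be differentiable at the minimizer.

Our main result, Theorem~\ref{main}, gives the following answers.

1) For $p=1$, the answer is positive exactly when the space is Asplund and the norm closed convex hull of the derivatives of the norm contains a ball.
The radius of that ball determines the total weight $\sum\de_i$ required.
As a consequence, we obtain a characterization of reflexive spaces.

2) If the space has some norm with smoothness of power type $q$, then the answer is positive for all its norms and all $p\le q$.
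For $p<q$, the total weight is $1$, as in Theorem~\ref{BP}.

3) In finite dimensions, total weight $1$ suffices for all norms and all $p$.

4) If the space contains $\ell_q$, then the answer is negative for $p>q$ and a dense set of norms, and for $p=q$ no total weight serves all norms.
Thus 2) is sharp in Hilbert spaces and in $L_s[0,1]$, $1<s<\infty$.
\medskip

Section~\ref{S2} is devoted to the main theorem and its proof.
In Section~\ref{S3}, we derive corollaries and explain which features of Theorem~\ref{BP} have to be given up.
Section~\ref{S4} discusses subgradients and the cases which remain open.

Throughout, $X\ne\{0\}$ is a real Banach space, a \emph{norm on $X$} is an equivalent norm, and \emph{differentiable} means Fr\'echet differentiable.
Given a norm, $\B$ and $\B^*$ are the closed unit balls of $X$ and $X^*$, $J(v)$ is the derivative of the norm at $v$ when it exists, and $D$ is the set of all these derivatives.
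It is a symmetric subset of the dual unit sphere.
The symbol $\cco$ denotes the \emph{norm} closed convex hull.

We use the following standard facts \cite{DGZ93,Phe93}.
A continuous convex function $\psi$ is differentiable at $x$ if and only if
\begin{equation}\label{sym}
\psi(x+h)+\psi(x-h)-2\psi(x)=o(\|h\|).
\end{equation}
A space is \emph{Asplund} if each continuous convex function on an open convex subset is differentiable on a dense subset; reflexive spaces are Asplund.
By \v Smulyan's lemma, if $J(v)$ exists, $z_n^*\in\B^*$ and $z_n^*(v)\to\|v\|$, then $z_n^*\to J(v)$ in norm.

\section{Borwein--Preiss Variational Principle with a Nonsmooth Norm}\label{S2}

We first give a name to the property under study.

\begin{defn}\label{D}
Let $p\ge1$ and $C\ge1$.
A norm on $X$ has \emph{property $S(p,C)$} if, for any lower semicontinuous $f:X\to\R\cup\{+\infty\}$, any $\epsilon,\la>0$ and any $x_0$ satisfying \eqref{start}, there are points $x_1,x_2,\ldots$ converging to some $\bx$ and positive numbers $\de_1,\de_2,\ldots$ with sum $C$ such that, for
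\begin{equation}\label{g}
g(x):=\sum_{i=1}^\infty\de_i\|x-x_i\|^p,
\end{equation}
\begin{itemize}
\item[(a)] $\|\bx-x_i\|\le\la$ $(i=0,1,\ldots)$;
\item[(b)] $f(\bx)\le f(x_0)$;
\item[(c)] $\bx$ is the unique minimizer of $f+\epsilon\la^{-p}g$ on $X$;
\item[(d)] $g$ is differentiable at $\bx$.
\end{itemize}
\end{defn}

For $1<q\le2$, we call $X$ \emph{$q$-smoothable} if it has a norm $|\cdot|$ such that, for some $K>0$,
\begin{equation}\label{qs}
|x+h|^q+|x-h|^q\le2|x|^q+K|h|^q\quad\mbox{for all}\quad x,h\in X.
\end{equation}
Such a norm is uniformly smooth, so $X$ is reflexive.

\begin{thm}[Smooth variational principle for nonsmooth norms]\label{main}
Let $X$ be a Banach space.
\begin{enumerate}
\item
A norm on $X$ has property $S(1,C)$ if and only if $X$ is Asplund and
\begin{equation}\label{hull}
\B^*\subset C\,\cco D.
\end{equation}
\item
If $X$ is $q$-smoothable, then every norm on $X$ has $S(p,1)$ for all $p\in[1,q)$, and has $S(q,C)$ for some $C$.
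\item
If $\dim X<\infty$, then every norm on $X$ has $S(p,1)$ for all $p\ge1$.
\item
If $X$ is not reflexive, then some norm on $X$ fails $S(p,C)$ for all $p$ and $C$.
\item
Suppose $X$ has a subspace isomorphic to $\ell_q$, $1<q<\infty$.
Then every norm on $X$ can be approximated, uniformly on bounded sets, by norms failing $S(p,C)$ for all $p>q$ and all $C$.
Moreover, for each $C$, some norm on $X$ fails $S(q,C)$.
\end{enumerate}
\end{thm}

When verifying $S(p,C)$, we replace $f$ with $\epsilon^{-1}(f(x_0+\la\,\cdot)-\inf_Xf)$ and thus assume that
\begin{equation}\label{norm}
x_0=0,\qquad\epsilon=\la=1,\qquad0=\inf_Xf\le f(0)<1.
\end{equation}
Two lemmas are needed in several parts of the proof.

\begin{lem}\label{L1}
Let $g$ be given by \eqref{g}, with bounded centres and summable positive weights, and let $u_i:=\bx-x_i$.
Then $g$ is differentiable at $\bx$ if and only if $\|\cdot\|^p$ is differentiable at every $u_i$.
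In this case,
$$g'(\bx)=p\sum_{i:\,u_i\ne0}\de_i\|u_i\|^{p-1}J(u_i).$$
\end{lem}

\begin{proof}
The left-hand side of \eqref{sym} is nonnegative for each term of the series.
So, if $g$ satisfies \eqref{sym} at $\bx$, each term does.
The converse and the formula hold because the Lipschitz constants on $\bx+\B$ of the tails of the series tend to zero.
\end{proof}

\begin{lem}\label{L2}
\begin{enumerate}
\item
Let $X$ be reflexive, $\phi:=\|\cdot\|^p$ with $p\ge1$, $y^*\in\partial\phi(u)$ and $\tau>0$.
Then $y^*\in\cco\{\phi'(v)\mid\|v-u\|<\tau,\ \phi'(v)\mbox{ exists}\}$.
In particular, $\B^*=\cco D$.
\item
If \eqref{hull} holds and $C\|x^*\|<m$, then $x^*=\sum_{j=1}^\infty a_jJ(v_j)$ for some unit vectors $v_j$ and numbers $a_j\ge0$ with $\sum a_j=m$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Otherwise, by separation and reflexivity, there are a unit vector $h$ and $\beta>0$ such that $(\phi'(v)-y^*)(h)\le-\beta$ for all $v$ in question.
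Take points of differentiability $v_n\to u+\tau h/2$.
The derivatives $\phi'(v_n)$ are bounded, so monotonicity of $\partial\phi$ gives the contradiction
$$0\le(\phi'(v_n)-y^*)(v_n-u)\le-\tau\beta/2+o(1).$$
The last assertion is the case $p=1$, $u=0$.

(ii) By \eqref{hull}, each $z^*$ is a limit of finite nonnegative combinations of elements of $D$ whose coefficients sum to $C\|z^*\|$.
Let $\gamma:=m/C-\|x^*\|$.
Approximate $x^*$ in this way to within $\gamma/4$, then the error to within $\gamma/8$, and so on.
The coefficients of the resulting series sum to at most $C(\|x^*\|+\gamma/2)<m$.
Adding $aJ(v)+aJ(-v)=0$ with a suitable $a>0$ makes the sum equal to $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
\underline{Necessity.}
Let $\psi$ be continuous and convex near $x_0$, and let $\la$ be so small that $\psi$ is defined and bounded on $x_0+2\la\B$.
Put $f:=-\psi$ on this ball and $f:=+\infty$ elsewhere, and apply $S(1,C)$ with a large $\epsilon$.
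For $\|h\|\le\la$, we get
$$\psi(\bx+h)-\psi(\bx)\le\epsilon\la^{-1}(g(\bx+h)-g(\bx)).$$
By \eqref{sym}, $\psi$ is differentiable at $\bx$.
Hence $X$ is Asplund.

Next, let $\|x^*\|<\kappa<1$.
Apply $S(1,C)$ to $f:=\max\{x^*,-\kappa\}$ with $x_0=0$ and $\epsilon=\la=1$.
Since $f=x^*$ near every point of $\B$, Lemma~\ref{L1} gives $-x^*=g'(\bx)\in C\,\cco D$.
This proves \eqref{hull}.

\underline{Sufficiency.}
Assume \eqref{norm}, fix $f(0)<\alpha<\kappa<1$, and set
$$F(x):=\inf_{u\in X}\bigl(f(u)+\kappa\|x-u\|\bigr).$$
Then $F$ is $\kappa$-Lipschitz and $0\le F\le f$.
We claim that there are $\bx\in\B$ and $x^*\in X^*$ such that $F(\bx)\le F(0)$, $\|x^*\|<\kappa$ and
\begin{equation}\label{sub}
F(\bx)-F(\bx+h)\le x^*(h)+o(\|h\|),
\end{equation}
that is, $-x^*$ is a Fr\'echet subgradient of $F$ at $\bx$.

If $0$ is a local minimizer of $F$, take $\bx=0$ and $x^*=0$.
Otherwise, choose $z$ with $F(z)<F(0)$ and $\|z\|<1-F(0)/\alpha$.
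Ekeland's principle gives a point $y$ which minimizes $F+\alpha\|\cdot-y\|$ and satisfies $F(y)+\alpha\|y-z\|\le F(z)$.
Hence $\|y\|<1$ and $F(y)<F(0)$.
We now use Fabian's fuzzy sum rule (\cite{Fab89}; cf.\ \cite[Theorem~2.33]{Mor06}): if the sum of two Lipschitz functions on an Asplund space attains its minimum at $y$, then, for any $\tau>0$, they have Fr\'echet subgradients, at points within $\tau$ of $y$, whose sum has norm less than $\tau$.
The subgradients of $\alpha\|\cdot-y\|$ have norm at most $\alpha$, so the claim follows by taking $\tau$ small.

Next we show that $F(\bx)=f(\bx)$.
Let $f(u_n)+\kappa\|\bx-u_n\|\to F(\bx)$.
Suppose that $\|u_n-\bx\|\ge t_0>0$ along a subsequence.
For $0<t<t_0$ and $h_n:=t(u_n-\bx)/\|u_n-\bx\|$, we have $\limsup F(\bx+h_n)\le F(\bx)-\kappa t$.
For small $t$, this contradicts \eqref{sub}, because $\|x^*\|<\kappa$.
Thus $u_n\to\bx$, and $f(\bx)\le F(\bx)$ by lower semicontinuity.

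It follows that $f(\bx)\le f(0)$ and
$$\theta(h):=f(\bx)-f(\bx+h)\le F(\bx)-F(\bx+h)\le\kappa\|h\|.$$
Fix $m\in(C\kappa,C)$ and set $b_k:=2^{-k}(C-m)$, $k\in\N$.
By \eqref{sub}, there are numbers $1>r_1>r_2>\ldots$ tending to $0$ such that
$$\theta(h)\le x^*(h)+b_k\|h\|/3\quad\mbox{if}\quad\|h\|\le r_k.$$
Represent $x^*$ as in Lemma~\ref{L2}(ii).
Choose $t>0$ with $2mt<(m-\kappa)r_1$, put $t_j:=t/j$ and $s_k:=r_{k+1}/2$, and define
\begin{align*}
G_1(h)&:=\sum_{j=1}^\infty a_j\bigl(\|h+t_jv_j\|-t_j\bigr),\\
G_2(h)&:=\sum_{k=1}^\infty\frac{b_k}2\bigl(\|h+s_kv_1\|+\|h-s_kv_1\|-2s_k\bigr).
\end{align*}
Convexity and the triangle inequality give
$$G_1(h)\ge\max\{x^*(h),\,m(\|h\|-2t)\},\qquad
G_2(h)\ge\sum_{k=1}^\infty b_k\max\{\|h\|-s_k,0\}.$$
If $r_{k+1}<\|h\|\le r_k$, then $G_1(h)+G_2(h)\ge x^*(h)+b_k\|h\|/2>\theta(h)$.
If $\|h\|>r_1$, then $G_1(h)+G_2(h)\ge m(\|h\|-2t)>\kappa\|h\|\ge\theta(h)$.

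Take the centres $\bx-t_jv_j$ with weights $a_j$ (omitting zero weights) and the centres $\bx\pm s_kv_1$ with weights $b_k/2$.
They lie in $\bx+\B$ and converge to $\bx$, and the total weight is $C$.
Since $g(\bx+h)-g(\bx)=G_1(h)+G_2(h)$, condition (c) holds.
Condition (d) follows from Lemma~\ref{L1}.
\end{proof}

For parts (ii) and (iii), we keep track of the weight needed to majorize a given function.
Fix $p>1$, and let
$$\phi:=\|\cdot\|^p,\quad\Phi_v(h):=\phi(v+h)-\phi(v),\quad
\Omega:=\{v\in\B\mid\phi'(v)\mbox{ exists}\}.$$
For $\theta:3\B\to\R\cup\{-\infty\}$, let $W(\theta)$ be the infimum of $\sum a_i$ over all summable sequences $a_i\ge0$ for which there are $v_i\in\Omega$ with
$$v_i\to0\quad\mbox{and}\quad\theta\le\sum_{i=1}^\infty a_i\Phi_{v_i}\ \mbox{ on }3\B.$$
The functional $W$ is monotone, subadditive and positively homogeneous, and $W(\Phi_v)\le1$ for $v\in\Omega$.
In particular, $W(\phi)\le1$, since $0\in\Omega$.

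\begin{lem}\label{L3}
\begin{enumerate}
\item If $X$ is reflexive, then $W(x^*)\le\|x^*\|$ for all $x^*\in X^*$.
\item Assume \eqref{norm}.
If $\bx\in\B$, $f(\bx)\le f(0)$, $C\ge1$ and $W(f(\bx)-f(\bx+\cdot))<C$, then there are centres and weights as required in Definition~\ref{D}.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Given $m>\|x^*\|$, represent $x^*$ as in Lemma~\ref{L2}(ii).
As $p>1$, we can choose $t_j\in(0,1]$ tending to $0$ so slowly that $\sum a_jt_j^{1-p}\le pm$.
Since $J(v_j)\le p^{-1}t_j^{1-p}\Phi_{t_jv_j}$, we get $W(x^*)\le m$.

(ii) Take a majorant with $\sum a_i<C$ and use the centres $\bx-v_i$ with weights $a_i$, omitting zero weights.
Spread the remaining weight over infinitely many centres equal to $\bx$.
Then $f(\bx)-f(\bx+h)<g(\bx+h)-g(\bx)$ for $0<\|h\|\le3$.
For $\|h\|>3$, the same is true because $\Phi_v(h)\ge2^p-1>1$ for all $v\in\B$, while $f(\bx)-f(\bx+h)<1$.
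Lemma~\ref{L1} gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The case $p=1$ follows from part (i) and Lemma~\ref{L2}(i).
Let $1<p\le q$, assume \eqref{norm}, and scale the norm in \eqref{qs} so that $|\cdot|\le\|\cdot\|\le M|\cdot|$.
By \eqref{qs} and convexity, $|\cdot|^q$ has a derivative $j(x)$ at every $x$, with
\begin{equation}\label{tay}
\|j(x)\|\le q|x|^{q-1},\qquad|x+h|^q\le|x|^q+j(x)(h)+K\|h\|^q.
\end{equation}
Theorem~\ref{BP} for the norm $|\cdot|$ and the exponent $q$ therefore has the following consequence.
If $F$ is lower semicontinuous, $F(z)<\inf_XF+\epsilon'$ and $\la'>0$, then there are $\bx$ and $z^*$ such that $|\bx-z|\le\la'$, $F(\bx)\le F(z)$, $\|z^*\|\le q\epsilon'/\la'$ and
\begin{equation}\label{hold}
F(\bx)-F(\bx+h)\le z^*(h)+K\epsilon'(\la')^{-q}\|h\|^q\quad\mbox{for all}\quad h\in X.
\end{equation}

\underline{If $p=q$}, take $F=f$, $z=0$, $\epsilon'=1$ and $\la'=1/M$.
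Lemma~\ref{L3} gives $S(q,C)$ for every $C>qM+KM^q$.

\underline{If $p<q$}, fix $\kappa\in(f(0),1)$ and then $\Lambda,\epsilon'>0$ with
$$(f(0)/\kappa)^{1/p}+M\Lambda^{-1/q}\le1,\qquad\kappa+(2+3K)\epsilon'<1.$$
Define
$$\psi(x):=\min_{u\in X}\bigl(\kappa\|u\|^p+\Lambda|x-u|^q\bigr).$$
The minimum is attained by reflexivity.
The function $\psi$ is convex and continuous, and $0\le\psi\le\kappa\phi$.
Put $F:=f+\psi$, choose $z$ with $F(z)\le F(0)$ and $F(z)<\inf_XF+\epsilon'$, and obtain $\bx$ and $z^*$ as above with $\la'=1$.
If $u$ realizes $\psi(\bx)$, then
$$f(\bx)+\kappa\|u\|^p+\Lambda|\bx-u|^q\le f(0).$$
Hence $f(\bx)\le f(0)$, $\|u\|<1$ and $\|\bx\|\le1$.
Let $\Psi(h):=\kappa^{-1}(\psi(\bx+h)-\psi(\bx))$.
By \eqref{hold}, $f(\bx)-f(\bx+\cdot)\le\kappa\Psi+z^*+3K\epsilon'\phi$ on $3\B$.
In view of Lemma~\ref{L3} and the choice of $\epsilon'$, it remains to prove that $W(\Psi)\le1$.

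Testing the minimum which defines $\psi(\bx+h)$ with $u+h$ and with $u$, and using \eqref{tay}, we obtain
\begin{equation}\label{two}
\Psi(h)\le\Phi_u(h)\quad\mbox{and}\quad\Psi(h)\le y^*(h)+L\|h\|^q,
\end{equation}
where $y^*:=\kappa^{-1}\Lambda j(\bx-u)$ and $L:=\kappa^{-1}\Lambda K$.
The second estimate shows that the convex function $\Psi$ has derivative $y^*$ at $0$.
Thus $y^*\le\Psi\le\Phi_u$, that is, $y^*\in\partial\phi(u)$.

Given $\sigma>0$, choose $r\in(0,1)$ with $Lr^{q-p}\le\sigma$.
By Lemma~\ref{L2}(i) and the uniform continuity of $\phi$ on bounded sets, there is a finite convex combination $G$ of functions $\Phi_v$, with $v\in\Omega$ close to $u$, such that
$$\Phi_u\le G+\sigma r^p/2\ \mbox{ on }3\B,\qquad\|e^*\|\le\sigma r^p/6,\quad\mbox{where}\quad e^*:=y^*-G'(0).$$
We claim that $\Psi\le G+e^*+\sigma\phi$ on $3\B$.
For $\|h\|\le r$, this follows from the second estimate in \eqref{two}, since $G\ge G'(0)$.
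For $r<\|h\|\le3$, it follows from the first one, since $e^*(h)+\sigma\phi(h)\ge\sigma r^p/2$.
So $W(\Psi)\le1+2\sigma$ for every $\sigma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Let $X=\R^n$, and let $|\cdot|$ be the Euclidean norm.
By part (ii), we may take $p\ge2$.
Assume \eqref{norm}, and fix $\kappa\in(f(0),1)$ and $s>0$ with $(f(0)/\kappa+s^p)^{1/p}+s<1$.
Let $\nu$ be an even $C^\infty$ probability density supported in $s\B$.
The convolution $\psi:=\phi*\nu$ is even and convex, $\psi\ge\phi$, and $\min\psi=\psi(0)\le s^p$.
Thus $f+\kappa\psi$ has a minimizer $\bx$, which satisfies $f(\bx)\le f(0)$ and $\|\bx\|+s<1$.
The density $\rho:=\nu(\bx-\cdot)$ is supported in $\B$.
By Lemma~\ref{L3}(ii), it suffices to prove that $W(\Psi)\le1$ for
$$\Psi(h):=\psi(\bx+h)-\psi(\bx)=\int\Phi_v(h)\rho(v)\,dv.$$

Almost every $v\in\B$ lies in $\Omega$.
For $v\in\Omega$, let $R_v:=\Phi_v-\phi'(v)\ge0$.
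By Lemma~\ref{L3}(i), for summable $a_i\ge0$ and $v_i\in\Omega$ tending to $0$,
\begin{equation}\label{WR}
W\Bigl(\sum a_iR_{v_i}\Bigr)\le(1+p)\sum a_i.
\end{equation}
If $v\in\Omega$ is a unit vector and $\xi:=J(v)(h)$, then Bernoulli's inequality gives
$$R_v(h)\ge(1+2\xi+\xi^2)^{p/2}-1-p\xi\ge\xi^2.$$
Since $D$ spans $X^*$, it follows that $\omega:=W(|\cdot|^2)<\infty$.

We use Alexandrov's theorem in the following form \cite[Sections~6.3 and~6.4]{EvaGar92}.
Half of the distributional Hessian of $\phi$ is a Radon measure with values in the nonnegative quadratic forms.
If $A_v\,dv+\mu$ is its Lebesgue decomposition, with $\mu$ singular, then $R_v(h)=A_v(h)+o(|h|^2)$ for almost all $v$.
Also, for any $C^\infty$ function $\zeta$ supported in $\B$, Taylor's formula gives
\begin{equation}\label{al}
\int R_v(h)\zeta(v)\,dv=\int A_v(h)\zeta(v)\,dv+\Bigl(\int\zeta\,d\mu\Bigr)(h)+o(|h|^2).
\end{equation}
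Set $y^*:=\int\phi'(v)\rho(v)\,dv$, $A:=\int A_v\rho(v)\,dv$ and $Q:=\int\rho\,d\mu$, and fix $\sigma>0$.
We regard $R_v$ as an element of the Banach space of continuous functions on $3\B$.
To replace integrals by finite sums, we use the fact that the mean of a Bochner integrable map lies in the closed convex hull of its values.

\underline{The singular part.}
Multiplying $\rho$ by cut-off functions of compact null sets which carry most of $\mu$ in $\B$, we get $C^\infty$ functions $0\le\rho_k\le\rho$, $k\in\N$, with
$$k^{p-2}\int\rho_k(v)\,dv\le2^{-k}\sigma,\qquad\int\rho_k\,d\mu\ge Q-\sigma|\cdot|^2.$$
Since $R_{v/k}(h)=k^{-p}R_v(kh)$, formula \eqref{al} yields radii $r_k>0$ such that
$$k^{p-2}\int R_{v/k}(h)\rho_k(v)\,dv\ge Q(h)-2\sigma|h|^2\quad\mbox{if}\quad|h|\le r_k.$$
We may assume that $r_k\downarrow0$ and $\{h\mid|h|\le r_1\}\subset3\B$.
Approximate the left-hand side on $3\B$, to within $\sigma r_{k+1}^2$, by a finite nonnegative combination $T_k$ of functions $R_{v/k}$, $v\in\Omega$, whose coefficients sum to at most $2^{-k}\sigma$.
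Let $T:=\sum T_k$.
Using the term $T_k$ when $r_{k+1}<|h|\le r_k$, and recalling \eqref{WR}, we obtain
\begin{equation}\label{T}
T\ge0,\qquad W(T)\le(1+p)\sigma,\qquad T(h)\ge Q(h)-3\sigma|h|^2\ \mbox{ if }|h|\le r_1.
\end{equation}

\underline{The absolutely continuous part.}
By \eqref{al} and Alexandrov's theorem, we can choose $r\in(0,r_1]$ such that
\begin{equation}\label{small}
\Psi(h)\le y^*(h)+A(h)+Q(h)+\sigma|h|^2\quad\mbox{if}\quad|h|\le r
\end{equation}
and $\int_EA_v\rho(v)\,dv\ge A-\sigma|\cdot|^2$, where
$$E:=\{v\in\Omega\mid R_v(h)\ge A_v(h)-\sigma|h|^2\mbox{ whenever }|h|\le r\}.$$
Approximating the mean of $v\mapsto(R_v,\phi'(v),1_E(v)A_v)$, we find finitely many $v_l\in\Omega$ and $a_l\ge0$ with $\sum a_l=1$ such that, for $R:=\sum a_lR_{v_l}$,
\begin{gather}\label{large}
\Psi\le y^*+R+\sigma r^2\quad\mbox{on }3\B,\\\notag
\Bigl\|y^*-\sum a_l\phi'(v_l)\Bigr\|\le\sigma,\qquad\sum_{l:\,v_l\in E}a_lA_{v_l}\ge A-2\sigma|\cdot|^2.
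\end{gather}
The last two estimates show that $W(y^*+R)\le1+\sigma$ and that $R(h)\ge A(h)-3\sigma|h|^2$ for $|h|\le r$.
Using \eqref{T} and \eqref{small} for $|h|\le r$, and \eqref{large} for $|h|>r$, we conclude that
$$\Psi\le y^*+R+T+7\sigma|\cdot|^2\quad\mbox{on }3\B.$$
Hence $W(\Psi)\le1+(2+p+7\omega)\sigma$ for every $\sigma>0$.
\end{proof}

We turn to the negative assertions.
Part (iv) uses the well-known renorming by a norming hyperplane of the dual space; cf.\ \cite{GodKal89}.

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
Let $\|\cdot\|_0$ be the original norm, $x^{**}\in X^{**}\setminus X$ and $Z:=\ker x^{**}$.
Put
$$\|x\|:=\sup\{z^*(x)\mid z^*\in Z,\ \|z^*\|_0\le1\}.$$
This is the distance in $X^{**}$ from $x$ to the line $\R x^{**}$.
It is an equivalent norm, because the projection of $X\oplus\R x^{**}$ onto $X$ is bounded.
By \v Smulyan's lemma, $D\subset Z$.
So, by Lemma~\ref{L1}, all derivatives of functions \eqref{g} lie in $Z$.
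Take $x^*\notin Z$ and $f(x):=\exp(x^*(x))$.
No derivative of $f$ lies in $Z$, so (c) and (d) cannot hold together.
\end{proof}

For part (v), we construct a norm which, in the directions of remote basis vectors of $\ell_q$, is smooth of order $q$ at all points and flat at its points of differentiability.
Perturbing a norming family by separated functionals goes back to Partington \cite{Par82}, and destroying Fr\'echet differentiability by a weak$^*$ null sequence to Borwein and Fabian \cite{BorFab93}.

\begin{lem}\label{L4}
Let $Y$ be a closed subspace of infinite codimension in $(X,\|\cdot\|_0)$.
Let $|\cdot|_q$ be an equivalent norm on $Y$ under which it is isometric to $\ell_q$, $1<q<\infty$, with unit vector basis $\{e_n\}$.
Consider the equivalent norm
$$N(x):=\inf_{y\in Y}\bigl(\|x-y\|_0^q+|y|_q^q\bigr)^{1/q},\quad x\in X.$$
For every $\eta>0$, there is a norm $\|\cdot\|$ with $N\le\|\cdot\|\le(1+\eta)N$ and the following property.
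If $p\ge q$ and a function $g$ as in Lemma~\ref{L1} is differentiable at $\bx$, then
\begin{equation}\label{flat}
\limsup_{t\downarrow0}\limsup_{n\to\infty}\frac{g(\bx+te_n)-g(\bx)}{t^q}\le
\begin{cases}0&\mbox{if }p>q,\\ \sup_nN(e_n)^q\sum_i\de_i&\mbox{if }p=q.\end{cases}
\end{equation}
\end{lem}

\begin{proof}
For $y\in Y$ and $t>0$, we have $|y+te_n|_q^q\to|y|_q^q+t^q$.
Hence
\begin{equation}\label{N}
\limsup_{n\to\infty}N(x+te_n)^q\le N(x)^q+t^q\quad\mbox{for all}\quad x\in X.
\end{equation}
Let $Y_j$ be the closed span of $\{e_n\mid n>j\}$, and let $N_j(x)$ be the $N$-distance from $x$ to $Y_j$.
Then $N_j$ is a seminorm and $N_j\le N$.
If $y_j\in Y_j$ and $N(x-y_j)\le N_j(x)+1/j$, then $\{y_j\}$ is bounded and therefore weakly null.
Since $N$ is weakly lower semicontinuous, it follows that $N_j(x)\to N(x)$.

By the Josefson--Nissenzweig theorem \cite[Chapter~XII]{Die84}, the dual of any infinite dimensional Banach space contains a weak$^*$ null sequence of unit vectors.
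Applying this to the quotient of $(X,N)$ by $Y$, we get a weak$^*$ null sequence of functionals $z_j^*$ which vanish on $Y$ and have norm one with respect to $N$.
Define
$$\|x\|:=\sup_{j\in\N}\bigl(N_j(x)+\eta|z_j^*(x)|\bigr).$$
Then $N\le\|\cdot\|\le(1+\eta)N$, and $\|\cdot\|=N$ on $Y$.
Replacing $x$ by $x+te_n$ does not change the terms with $j<n$.
The remaining terms are at most $N(x+te_n)+\eta\sup_{j\ge n}|z_j^*(x)|$.
So \eqref{N} gives
\begin{equation}\label{key}
\limsup_{n\to\infty}\|x+te_n\|\le\max\bigl\{\|x\|,\,(N(x)^q+t^q)^{1/q}\bigr\}.
\end{equation}
Choose $z_j$ with $N(z_j)=1$ and $z_j^*(z_j)\ge1/2$.
For every $t>0$,
$$\|x+tz_j\|+\|x-tz_j\|\ge2N_j(x)+\eta t\to2N(x)+\eta t\quad\mbox{as}\quad j\to\infty.$$
By \eqref{sym}, the new norm can be differentiable at $x$ only if $\|x\|>N(x)$.

Now let $u_i:=\bx-x_i$ and
$$d_i(t):=t^{-q}\limsup_{n\to\infty}\bigl(\|u_i+te_n\|^p-\|u_i\|^p\bigr),\quad0<t\le1.$$
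By \eqref{key}, $d_i(t)\le t^{-q}\bigl((\|u_i\|^q+t^q)^{p/q}-\|u_i\|^p\bigr)$.
As $p\ge q$, this is bounded above uniformly in $i$ and $t$.
If $u_i\ne0$, then the norm is differentiable at $u_i$ by Lemma~\ref{L1}.
Thus $\|u_i\|>N(u_i)$, and \eqref{key} shows that $d_i(t)\le0$ for all small $t$.
If $u_i=0$, then $d_i(t)\le t^{p-q}\sup_nN(e_n)^p$.
Two applications of the reverse Fatou lemma bound the left-hand side of \eqref{flat} by $\sum_i\de_i\limsup_{t\downarrow0}d_i(t)$, which proves \eqref{flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(v)]
Let $\|\cdot\|_0$ be any norm on $X$.
Keeping every second basis vector of the given copy of $\ell_q$, we obtain a subspace $Y$ as in Lemma~\ref{L4}.

\underline{The case $p>q$.}
Given $\eta>0$, scale $|\cdot|_q$ and its basis so that $\|y\|_0\le\eta|y|_q$ on $Y$.
Then $N\le\|\cdot\|_0\le(1+\eta)N$, so the norm from Lemma~\ref{L4} is within a factor $1+\eta$ of $\|\cdot\|_0$.
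Let $f(y):=\exp(-|y|_q^q)$ on $Y$ and $f:=+\infty$ elsewhere.
At every $\bx\in Y$,
$$\lim_{t\downarrow0}\lim_{n\to\infty}\frac{f(\bx+te_n)-f(\bx)}{t^q}=-f(\bx)<0.$$
By \eqref{flat}, a point of $Y$ at which $g$ is differentiable cannot be even a local minimizer of $f+\epsilon\la^{-p}g$.

\underline{The case $p=q$.}
This time, scale so that $|y|_q\le\|y\|_0$ on $Y$.
Given $C$, choose $\beta>0$ with $2\cdot3^qC\beta^q<1$.
Apply Lemma~\ref{L4} with $\eta=1$ and with $\|\cdot\|_0$ replaced by the equivalent norm
$$\|x\|_\beta:=\inf\Bigl\{\Bigl\|x-\sum c_ne_n\Bigr\|_0+\beta\sum|c_n|\ \Big|\ \{c_n\}\mbox{ finitely supported}\Bigr\}.$$
Then $N(e_n)\le\|e_n\|_\beta\le\beta$.
Let $P$ be the closed convex set of all $a=\sum a_ne_n\in Y$ with $|a_n|^{q-1}\le\beta$ for all $n$.
We claim that
\begin{equation}\label{P}
N(a)\ge1/2\quad\mbox{if}\quad a\in P\mbox{ and }|a|_q\ge1.
\end{equation}
By homogeneity, we may take $|a|_q=1$.
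The functional $a^*$ on $Y$ with coordinates $|a_n|^{q-1}\,{\rm sign}\,a_n$ satisfies $a^*(a)=1$, $|a^*(y)|\le|y|_q\le\|y\|_0$ and $|a^*(e_n)|\le\beta$.
Therefore $|a^*(y)|\le\|y\|_\beta$ on $Y$.
So $1\le\|a-y\|_\beta+|y|_q$ for all $y\in Y$, and \eqref{P} follows.

Let $f(y):=\max\{1-|y|_q^q,0\}$ on $P$ and $f:=+\infty$ elsewhere.
Take $x_0=0$, $\epsilon=2$ and $\la=1/3$, and suppose that $\bx$ and $g$ are as in Definition~\ref{D}.
Then $\bx\in P$ and $N(\bx)\le1/3$, so $|\bx|_q<1$ by \eqref{P}.
For each small $t>0$, the points $\bx+te_n$ eventually lie in $P$, and $f(\bx+te_n)\to f(\bx)-t^q$.
Now (c) and \eqref{flat} give $1\le2\cdot3^qC\beta^q$, a contradiction.
\end{proof}

\section{Comments and Corollaries}\label{S3}

We begin with two consequences of Theorem~\ref{main} which concern all norms on a given space.

\begin{cor}\label{C1}
For a Banach space $X$, the following conditions are equivalent:
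\begin{enumerate}
\item $X$ is reflexive;
\item every norm on $X$ has $S(1,1)$;
\item every norm on $X$ has $S(p,C)$ for some $p$ and $C$.
\end{enumerate}
\end{cor}

\begin{proof}
Combine parts (i) and (iv) of Theorem~\ref{main} with Lemma~\ref{L2}(i).
\end{proof}

\begin{cor}\label{C2}
Let $X$ be an infinite dimensional Hilbert space and $q:=2$, or $X=\ell_q$ with $1<q\le2$, or $X=L_s[0,1]$ with $1<s<\infty$ and $q:=\min\{s,2\}$.
\begin{enumerate}
\item If $1\le p<q$, then every norm on $X$ has $S(p,1)$.
\item Every norm on $X$ has $S(q,C)$ for some $C$, but no $C$ serves all norms.
\item The norms failing $S(p,C)$ for all $p>q$ and all $C$ are dense in the set of norms on $X$.
\end{enumerate}
\end{cor}

\begin{proof}
Each of these spaces contains a copy of $\ell_q$.
In $L_s[0,1]$, it is spanned by disjointly supported functions if $s\le2$, and by the Rademacher functions if $s\ge2$.
The usual norm satisfies \eqref{qs} with $K=2(s-1)$ in $L_s[0,1]$ for $s>2$, and with $K=2$ in the other cases; see \cite{BCL94}.
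So parts (ii) and (v) of Theorem~\ref{main} apply.
\end{proof}

\begin{rem}
1. If a norm is differentiable away from the origin, then the space is Asplund and, by the Bishop--Phelps theorem, $D$ is dense in the dual sphere.
Such a norm has $S(1,1)$.
Thus the customary restriction $p>1$ is not needed for differentiability at the minimizer.

2. The supremum norm of the Asplund space $c_0$ has $S(1,1)$, since the coordinate functionals and their negatives belong to $D$ and have closed convex hull $\B^*$.
The supremum norm of the isomorphic space $c$ of convergent sequences fails every $S(p,C)$.
Indeed, by \v Smulyan's lemma, $D$ lies in the closed span of the coordinate functionals, so the proof of Theorem~\ref{main}(iv) applies with $x^*(x):=\lim x_n$.

3. The failure in Corollary~\ref{C2}(iii) is not caused by irregularity of $f$.
The proof of Lemma~\ref{L4} uses the formula for $N$ only to obtain \eqref{N}.
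In a Hilbert space, one can therefore take for $N$ the Hilbert norm and for $\{e_n\}$ an orthonormal sequence spanning a subspace of infinite codimension.
The Gaussian $f:=\exp(-N^2)$ on the whole space is then a counterexample for all $p>2$.
\end{rem}

\begin{rem}
Definition~\ref{D} drops three features of \cite[Corollary~9]{KPS16}.
None of them can be kept in general.
In the examples below, $x_0=0$ and $\epsilon=\la=1$.

1. The point $x_0$ cannot be required to be a centre.
Let $y\ne0$ be a point where the norm is not differentiable, scaled so that $C((1+\|y\|)^p-1)<1/2$.
Put $f(0):=1/2$, $f(y):=0$ and $f:=+\infty$ elsewhere.
Conditions (a) and (c) force $\bx=y$, and then Lemma~\ref{L1} excludes the centre $0$.

2. The weights cannot be prescribed.
In $\R^2$ with the maximum norm, let $f(\xi):=\max\{(\xi_1+\xi_2)/3,-3/4\}$.
Then $g'(\bx)=-(1/3,1/3)$, while the derivative of each term of $g$ has a zero coordinate.
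Hence $p\sum_{i\ne k}\de_i\ge1/3$ for every $k$.

3. For $p=1$, condition (b) cannot be strengthened to estimate (ii) of Theorem~\ref{BP}.
For $f=0$, that estimate forces all centres to coincide with $\bx$, which violates (d).
\end{rem}

\section{Subgradients and the Critical Exponent}\label{S4}

In \cite[Section~4]{KPS16}, it is proposed to build dual space regularity criteria on perturbations of the form \eqref{g}.
Property $S(p,C)$ supplies the first ingredient without a change of norm.
By Lemma~\ref{L1}, the functional
$$-\frac{p\epsilon}{\la^p}\sum_{i:\,x_i\ne\bx}\de_i\|\bx-x_i\|^{p-1}J(\bx-x_i)$$
is a Fr\'echet subgradient of $f$ at $\bx$ of norm at most $Cp\epsilon/\la$, and it comes with the global inequality (c).
Corollary~\ref{C2} shows that, if such criteria are to hold for all norms, the exponent has to be matched to the space.

We do not know how to describe, for a fixed $p>1$, the spaces on which every norm has $S(p,C)$ for some $C$.
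By Theorem~\ref{main}, they are reflexive and contain no $\ell_q$ with $q<p$.
The simplest case left undecided is that of $\ell_q$ with $2<p\le q$.
The nonconvex range $0<p<1$, which is allowed in \cite{KPS16}, is not treated here either.

\end{document}
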